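\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{assumptions}{Assumptions}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title[A Short Convergence Proof for the Scaling Algorithm]{A Short Convergence Proof for the Scaling Algorithm of Unbalanced Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This article gives a short, self-contained proof of the general convergence theorem of Chizat, Peyr\'e, Schmitzer and Vialard: on finite spaces, their scaling algorithm has an $O(1/\ell)$ dual error after $\ell$ iterations whenever the dual problem has a solution. The marginal functionals are arbitrary convex functions, and any number of couplings is allowed. The proof consists in checking that one explicit quantity decreases. It uses no rate theorem for alternating minimization and no a priori bound on the potentials. It also shows that the errors are summable and that the potentials converge. Examples show that the exponent is optimal, and that the rate can fail when the dual problem has no solution.
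\end{abstract}

\maketitle

\section{Introduction}

Entropic regularization turns optimal transport (OT) into a matrix scaling problem, which is solved by Sinkhorn's algorithm~\cite{Sinkhorn,Cuturi}. Chizat, Peyr\'e, Schmitzer and Vialard~\cite{CPSV} extended this method to problems where the two marginal constraints are replaced by convex functionals. Their ``scaling'' algorithm handles unbalanced OT, barycenters and gradient flow steps in a single framework.

The general guarantee for this algorithm is~\cite[Theorem~4.1]{CPSV}. On finite spaces and for a positive kernel, it reads
\begin{equation}\label{eq-goal}
\epsilon\KL(r^*|r^\ell)\le I(u^\ell,v^\ell)-\inf I\le O(1/\ell),
\end{equation}
where $r^\ell$ and $(u^\ell,v^\ell)$ are the primal and dual iterates, $r^*$ is the optimal coupling and $-I$ is the dual functional. (The other convergence result of that paper, Theorem~3.11, treats the special case of Kullback--Leibler penalties by a brief contraction argument. We do not revisit it.)

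The difficulty in~\eqref{eq-goal} is that the coupling depends on the potentials only through the sum $u(x)+v(y)$. The potentials could thus drift away while the coupling stays close to $r^*$. The usual arguments need a separate assumption or lemma to exclude this. Here one inequality bounds the drift and gives the rate at the same time.

\subsection{Previous Works}

\subsubsection{Alternating minimization.}
The proof in~\cite{CPSV} first identifies the algorithm with alternating minimization of $I$ through Fenchel--Rockafellar duality. It then checks a Lipschitz condition and invokes a theorem of Beck~\cite{Beck}, which rests in turn on proximal gradient estimates and a quadratic recursion for the errors. The left inequality in~\eqref{eq-goal} is derived separately, following~\cite{FadiliPeyre}. Beck's theorem and its extension by Both~\cite{Both} assume a compact sublevel set. This already fails for balanced OT, and Example~\ref{ex-level} shows that passing to a quotient does not always restore it. Pang~\cite{Pang16,Pang17} obtains $O(1/\ell)$ rates for Euclidean Dykstra algorithms from blockwise strong convexity, under hypotheses that include dual attainment.

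\subsubsection{Direct analyses of Sinkhorn's algorithm.}
For balanced OT, the standard argument~\cite{AWR,DGK} combines Pinsker's inequality, an a priori bound on the potentials and the same quadratic recursion. Peyr\'e~\cite{Peyre26} extends it to general affine constraints, and obtains the a priori bound when the iteration is nonexpansive in a quotient norm. Wang~\cite{Wang26} treats balanced problems without a dual solution by comparing the iterates entrywise with $r^*$, as we also do. L\'eger's mirror descent argument~\cite{Leger} bounds the marginal error. These works concern equality constraints. For penalties given by $\varphi$-divergences, convergence is studied in~\cite{SFVTP} using the pointwise form of the updates, which general convex functionals do not have.

\subsubsection{Telescoping arguments.}
When two blocks are coupled by a quadratic function, the errors of alternating minimization are bounded by a telescoping sum of squared distances to a minimizer; see Chambolle and Pock~\cite{ChambollePock}. This is the model for our proof. The five-point property of Csisz\'ar and Tusn\'ady~\cite{CT} is an abstract condition which gives such a sum~\cite{LAF}. We also borrow the classical idea that the distance may be allowed to grow by factors with a finite product, as in the Robbins--Siegmund lemma~\cite{RS} and the related theory of quasi-Fej\'er sequences~\cite{Combettes}.

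\subsection{Contributions and Outline}
Our contribution is to show that the quadratic argument survives for the exponential coupling. Let $\Delta_\ell$ be the dual error and $(u^*,v^*)$ a dual solution, and take $\epsilon=1$. For a suitable constant $M$, the quantity
\[
e^{M\Delta_\ell}\big(1+\|v^\ell-v^*\|_{L^2(r^*)}^2\big)
\]
decreases by at least $\Delta_\ell$ at each iteration. To our knowledge this observation is new. The only facts we need from convex analysis are the Fenchel--Young inequality and Fermat's rule, recalled in Appendix~\ref{sec-appendix}.

We assume that $I$ attains its infimum. The introduction of~\cite{CPSV} announces the result under this well-posedness condition. The statement of Theorem~4.1 there omits it, and the proof deduces it from the existence of $r^*$. That deduction is not valid in general, and Example~\ref{ex-slow} shows that the $O(1/\ell)$ bound is false if the condition is dropped.

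Section~\ref{sec-setting} sets up the problem and its optimality conditions. Section~\ref{sec-convergence} proves the theorem, and Section~\ref{sec-examples} contains the examples. No result of~\cite{CPSV} is used.

\subsection{Notation}
The sets $X$ and $Y$ are finite and carry probability measures $dx$ and $dy$. Points of measure zero are discarded. We fix the number $n\ge1$ of couplings. Functions on $X$, $Y$ or $X\times Y$ take values in $\RR^n$, and all operations and inequalities on them are entrywise. We write
\[
\langle r,w\rangle=\sum_{k=1}^n\int_{X\times Y}r_kw_k\,dx\,dy,
\]
and similarly on $X$ and on $Y$. Conjugates, gradients and subdifferentials refer to these pairings. The marginals of $r$ are $P^X_\#r=\int r\,dy$ and $P^Y_\#r=\int r\,dx$. A function on $X$ or $Y$ is also viewed as a function on $X\times Y$, so that for instance $\langle r,u\rangle=\langle P^X_\#r,u\rangle$.

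For $r\ge0$ and $s>0$, the Kullback--Leibler divergence is
\[
\KL(r|s)=\langle r,\log(r/s)\rangle+\langle s-r,1\rangle,
\]
with $0\log0=0$. It is $+\infty$ if $r$ has a negative entry. It is nonnegative and vanishes only for $r=s$. With $\psi(t)=e^t-1-t$, one has $\KL(s|se^w)=\langle s,\psi(w)\rangle$.

\section{Entropic Problem and Scaling Iterations}\label{sec-setting}

The material of this section is standard and, in substance, contained in~\cite{CPSV}. We include direct proofs.

\subsection{Primal and Dual Problems}
The following conditions are in force throughout.

\begin{assumptions}\hfill
\begin{enumerate}
\item[(i)] The kernel $K$ is a positive function on $X\times Y$, and $\epsilon>0$.
\item[(ii)] $F_1:(\RR^n)^X\to\RR\cup\{\infty\}$ and $F_2:(\RR^n)^Y\to\RR\cup\{\infty\}$ are convex and lower semicontinuous, and each is finite at some positive function.
\end{enumerate}
\end{assumptions}

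The last requirement is implicit in~\eqref{eq-goal}: without it, the first iteration produces a scaling with a zero entry, whose logarithm is not finite. Writing $r[u,v]=Ke^{(u+v)/\epsilon}$, the primal functional and minus the dual functional are
\begin{align*}
J(r)&=F_1(P^X_\#r)+F_2(P^Y_\#r)+\epsilon\KL(r|K),\\
I(u,v)&=F_1^*(-u)+F_2^*(-v)+\epsilon\langle r[u,v]-K,1\rangle .
\end{align*}

\begin{proposition}\label{prop-gap}
For all $r$, $u$ and $v$,
\begin{equation}\label{eq-gap}
\epsilon\KL(r\,|\,r[u,v])\le J(r)+I(u,v).
\end{equation}
If $(u^*,v^*)$ minimizes $I$, then $r^*=r[u^*,v^*]$ is the unique minimizer of $J$, and $J(r^*)=-\min I$.
\end{proposition}

\begin{proof}
We may assume $r\ge0$. The right side of~\eqref{eq-gap} minus the left side is
\[
\big[F_1(P^X_\#r)+F_1^*(-u)+\langle r,u\rangle\big]+\big[F_2(P^Y_\#r)+F_2^*(-v)+\langle r,v\rangle\big],
\]
which is nonnegative by Fenchel--Young. At a minimizer of $I$, Fermat's rule gives $P^X_\#r^*\in\partial F_1^*(-u^*)$ and $P^Y_\#r^*\in\partial F_2^*(-v^*)$, so both brackets vanish for $r=r^*$. Hence $J(r^*)=-\min I$, and~\eqref{eq-gap} yields $J(r)\ge J(r^*)+\epsilon\KL(r|r^*)$ for all $r$.
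\end{proof}

\subsection{Scaling Algorithm}
Let $\mathcal Kb=P^X_\#(Kb)$ and $\mathcal K^Ta=P^Y_\#(Ka)$. Starting from any $b^0>0$, the iterations of~\cite{CPSV} are
\begin{equation}\label{eq-scaling}\tag{S}
\boxed{\;a^{\ell+1}=\frac{\prox^{\KL}_{F_1/\epsilon}(\mathcal Kb^\ell)}{\mathcal Kb^\ell},\qquad
b^{\ell+1}=\frac{\prox^{\KL}_{F_2/\epsilon}(\mathcal K^Ta^{\ell+1})}{\mathcal K^Ta^{\ell+1}}\;}
\end{equation}
where $\prox^{\KL}_{F/\epsilon}(t)=\argmin_s\{F(s)+\epsilon\KL(s|t)\}$. The corresponding potentials and couplings are
\[
u^\ell=\epsilon\log a^\ell,\quad v^\ell=\epsilon\log b^\ell,\quad r^\ell=r[u^\ell,v^\ell],\quad r^{\ell+1/2}=r[u^{\ell+1},v^\ell].
\]

\begin{proposition}\label{prop-iterates}
The iterates~\eqref{eq-scaling} are well defined and positive, and for $\ell\ge0$,
\begin{equation}\label{eq-opt}
-u^{\ell+1}\in\partial F_1(P^X_\#r^{\ell+1/2}),\qquad -v^{\ell+1}\in\partial F_2(P^Y_\#r^{\ell+1}).
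\end{equation}
In particular, $I(u^\ell,v^\ell)$ is finite for $\ell\ge1$.
\end{proposition}

\begin{proof}
Suppose $b^\ell>0$, so that $t=\mathcal Kb^\ell>0$. The function $F_1+\epsilon\KL(\cdot|t)$ is proper, lower semicontinuous, strictly convex and coercive, so it has a unique minimizer $s$. Move $s$ a fraction $\theta$ of the way toward a positive point of $\dom F_1$. A zero entry of $s$ would contribute a positive multiple of $\theta\log\theta$ to the change in value, and all other contributions are at most $O(\theta)$. Minimality therefore forces $s>0$. Fermat's rule now gives $-\epsilon\log(s/t)\in\partial F_1(s)$, where $s/t=a^{\ell+1}$ and $s=P^X_\#r^{\ell+1/2}$. The second half-step is identical.
\end{proof}

\section{Convergence Analysis}\label{sec-convergence}

\subsection{Main Result}
For $\ell\ge1$, let $\Delta_\ell=I(u^\ell,v^\ell)-\inf I$.

\begin{theorem}\label{thm-main}
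Suppose that $I$ has a minimizer, and let $r^*$ be the minimizer of $J$. Then $(\Delta_\ell)$ is nonincreasing, its sum $S=\sum_{\ell\ge1}\Delta_\ell$ is finite, and
\[
\epsilon\KL(r^*|r^\ell)\le I(u^\ell,v^\ell)-\inf I\le S/\ell\qquad\text{for all }\ell\ge1.
\]
\end{theorem}

The iterations enter the proof only through the next inequality. It combines the two usual estimates on the decrease and on the error after one step (compare~\cite{AWR,DGK,Pang16,Peyre26}).

\begin{lemma}\label{lem-step}
For all $\ell\ge0$ and all $(u,v)$,
\[
I(u^{\ell+1},v^{\ell+1})+\epsilon\KL(r^{\ell+1}|r^{\ell+1/2})\le I(u,v)+\langle r^{\ell+1/2}-r^{\ell+1},v^\ell-v\rangle .
\]
\end{lemma}

\begin{proof}
Add the four relations
\begin{align*}
F_1^*(-u^{\ell+1})&\le F_1^*(-u)+\langle r^{\ell+1/2},u-u^{\ell+1}\rangle,\\
F_2^*(-v^{\ell+1})&\le F_2^*(-v)+\langle r^{\ell+1},v-v^{\ell+1}\rangle,\\
\epsilon\KL(r^{\ell+1}|r^{\ell+1/2})&=\langle r^{\ell+1},v^{\ell+1}-v^\ell\rangle+\epsilon\langle r^{\ell+1/2}-r^{\ell+1},1\rangle,\\
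0&\le\langle r^{\ell+1/2},u^{\ell+1}+v^\ell-u-v\rangle+\epsilon\langle r[u,v]-r^{\ell+1/2},1\rangle .
\end{align*}
The first two follow from~\eqref{eq-opt} and Fenchel--Young. The third is the definition of $\KL$, and the fourth says that $\KL(r^{\ell+1/2}\,|\,r[u,v])\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
The left inequality is~\eqref{eq-gap} with $r=r^*$. For the rest, dividing the functionals and the potentials by $\epsilon$, we may take $\epsilon=1$. Fix a minimizer $(u^*,v^*)$ and write $\|w\|^2=\langle r^*,w^2\rangle$. For $\ell\ge1$, set
\[
d_\ell=\Delta_\ell-\Delta_{\ell+1},\qquad\beta=v^\ell-v^*,\qquad\delta=v^{\ell+1}-v^\ell,\qquad z=\log(r^{\ell+1}/r^*),
\]
so that $r^{\ell+1}=r^*e^z$ and $r^{\ell+1/2}=r^*e^{z-\delta}$. The left inequality, Lemma~\ref{lem-step} at $(u^\ell,v^\ell)$ and Lemma~\ref{lem-step} at $(u^*,v^*)$ give respectively
\begin{equation}\label{eq-three}
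\langle r^*,\psi(z)\rangle\le\Delta_{\ell+1},\qquad
\langle r^*e^z,\psi(-\delta)\rangle\le d_\ell,\qquad
\Delta_{\ell+1}\le\langle r^*,(e^{z-\delta}-e^z)\beta\rangle .
\end{equation}
The second bound shows that $d_\ell\ge0$. Hence $\Delta_{\ell+1}$ and $d_\ell$ are both at most $\Delta_\ell\le\Delta_1$.

\emph{Linearization.} Below, $O(\cdot)$ is entrywise and uniform in $\ell$. Each sublevel set of $\psi$ is bounded, and on it $\psi(t)$ dominates a positive multiple of $t^2$. Since $r^*\,dx\,dy$ has finitely many entries, all positive, the first bound in~\eqref{eq-three} gives $z=O(\sqrt{\Delta_\ell})$. In particular $e^z$ is bounded away from zero, and the second bound gives $\delta=O(\sqrt{d_\ell})$. By the mean value theorem, $e^{z-\delta}-e^z=-\delta e^\xi$ with $|\xi|\le|z|+|\delta|=O(\sqrt{\Delta_\ell})$. As $\Delta_\ell\le\Delta_1$, it follows that
\[
e^{z-\delta}-e^z=-\delta+O\big(\sqrt{\Delta_\ell d_\ell}\big).
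\]
Insert this in the third bound and use Cauchy--Schwarz. For some $C$ independent of $\ell$, we obtain
\[
\langle r^*,\beta\delta\rangle\le-\Delta_{\ell+1}+C\|\beta\|\sqrt{\Delta_\ell d_\ell}
\qquad\text{and}\qquad\|\delta\|^2\le Cd_\ell .
\]

\emph{Telescoping.} Expand the square and use $2C\|\beta\|\sqrt{\Delta_\ell d_\ell}\le\Delta_\ell+C^2\|\beta\|^2d_\ell$:
\begin{align*}
\|\beta+\delta\|^2-\|\beta\|^2&\le-2\Delta_{\ell+1}+\Delta_\ell+C^2\|\beta\|^2d_\ell+Cd_\ell\\
&=-\Delta_\ell+\big(2+C+C^2\|\beta\|^2\big)d_\ell .
\end{align*}
With $B_\ell=1+\|v^\ell-v^*\|^2$ and $M=2+C+C^2$, this implies
\[
\Delta_\ell+B_{\ell+1}\le(1+Md_\ell)B_\ell\le e^{M(\Delta_\ell-\Delta_{\ell+1})}B_\ell .
\]
Multiplying by $e^{M\Delta_{\ell+1}}\ge1$ gives
\begin{equation}\label{eq-lyapunov}
\Delta_\ell+e^{M\Delta_{\ell+1}}B_{\ell+1}\le e^{M\Delta_\ell}B_\ell .
\end{equation}
Summing over $\ell$ yields $S\le e^{M\Delta_1}B_1$. Finally, $\ell\Delta_\ell\le S$ because $(\Delta_\ell)$ is nonincreasing.
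\end{proof}

\subsection{Convergence of the Potentials}
Inequality~\eqref{eq-lyapunov} gives more than~\eqref{eq-goal}. The second claim below follows from it by Opial's argument~\cite{Opial}.

\begin{corollary}
If $I$ has a minimizer, then $\Delta_\ell=o(1/\ell)$ and $(u^\ell,v^\ell)$ converges to a minimizer of $I$.
\end{corollary}

\begin{proof}
Monotonicity gives $\ell\Delta_\ell\le2\sum_{k\ge\ell/2}\Delta_k\to0$. By~\eqref{eq-lyapunov}, $\|v^\ell-v^*\|$ has a finite limit for every minimizer $(u^*,v^*)$. Also $r^\ell\to r^*$, so $u^\ell+v^\ell$ converges on $X\times Y$. The sequence $(u^\ell,v^\ell)$ is thus bounded. It has a cluster point, which minimizes $I$ by lower semicontinuity. Taking this point as $(u^*,v^*)$, we get $v^\ell\to v^*$, and then $u^\ell\to u^*$.
\end{proof}

\subsection{Comments on the Hypotheses}\label{sec-comments}

\subsubsection{Dual attainment.}
By Theorem~\ref{thm-FR}(a), $I$ has a minimizer whenever some positive $r$ has its marginals in the relative interiors of $\dom F_1$ and $\dom F_2$. This covers balanced OT between positive marginals of equal mass, as well as Kullback--Leibler and total variation penalties with positive targets. The left inequality in~\eqref{eq-goal} needs no attainment. Indeed $\inf J=-\inf I$ by Theorem~\ref{thm-FR}(b), so it follows from~\eqref{eq-gap} whenever the primal problem is feasible.

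\subsubsection{Kernels with zeros.}
It is enough that $K\ge0$ and that no component $K_k$ has a zero row or column. The proofs are unchanged once functions on $X\times Y$ are restricted to the support of $K$. This allows infinite costs, such as the Wasserstein--Fisher--Rao cost.

\subsubsection{Size of the constant.}
The constant $M$ depends on $\Delta_1/\epsilon$ and on $r^*\,dx\,dy$, in particular on its smallest entry. Like~\eqref{eq-goal}, Theorem~\ref{thm-main} concerns a fixed problem. For equality constraints, the bounds of~\cite{DGK,Peyre26,Wang26} have a much better dependence on $\epsilon$.

\section{Examples}\label{sec-examples}

In this section $X$ and $Y$ are single points, $\epsilon=1$, $K=1$, and $F_2$ is the convex indicator of $\{(1,\dots,1)\}\subset\RR^n$. Then
\[
I(u,v)=h(u)+\langle\psi(u+v),1\rangle,\qquad\text{where }h(u)=F_1^*(-u)+\langle u,1\rangle .
\]
Setting $u^0=-v^0$, the conditions~\eqref{eq-opt} become
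\begin{equation}\label{eq-point}
v^\ell=-u^\ell,\qquad-u^{\ell+1}\in\partial F_1\big(e^{u^{\ell+1}-u^\ell}\big),
\end{equation}
and $\Delta_\ell=h(u^\ell)-\inf h$.

\begin{example}[The rate can fail without a dual solution]\label{ex-slow}
Let $n=1$, $b^0=1$, and $F_1(s)=s-2\sqrt{s-1}$ for $s\ge1$, with $F_1=\infty$ elsewhere. This is a nonnegative entropy function in the sense of~\cite{CPSV}, and the primal problem has the positive solution $r^*=1$. One finds $h(u)=-1+1/(1+u)$ for $u>-1$ and $h=\infty$ elsewhere, so $\inf I=-1$ is not attained.

Put $w_\ell=1+u^\ell$, so that $w_0=1$. Since $\partial F_1(1)=\emptyset$ and $F_1'(s)=1-(s-1)^{-1/2}$ for $s>1$, relation~\eqref{eq-point} gives
\[
0<w_{\ell+1}-w_\ell=\log(1+w_{\ell+1}^{-2})\le w_{\ell+1}^{-2}.
\]
Hence $w_{\ell+1}^3-w_\ell^3\le3$, and $\Delta_\ell=1/w_\ell\ge(1+3\ell)^{-1/3}$.
\end{example}

\begin{example}[Sublevel sets do not control the potentials]\label{ex-level}
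Let $n=2$, and let $F_1$ be the indicator of the closed Euclidean disc of radius $1$ centered at $(2,1)$. Then $h(u)=\sqrt{u_1^2+u_2^2}-u_1$. The minimizers of $I$ form the half-line $u=-v=(t,0)$, $t\ge0$, so Theorem~\ref{thm-main} applies.

For every $m$, however, $h(t,m)\to0$ as $t\to\infty$. Every set $\{I\le\eta\}$ with $\eta>0$ therefore contains points arbitrarily far from all minimizers. Moreover, $I$ is invariant under no nonzero translation, so there is no symmetry to quotient out.
\end{example}

\begin{example}[The exponent is optimal]
Let $n=1$, $p>2$, $q=p/(p-1)$ and $b^0=e$. Take $F_1(s)=|s-1|^q/q$ for $s\ge0$, with $F_1=\infty$ elsewhere. Then $h\ge0$ and $h(u)=|u|^p/p$ for $u\le0$, so $(0,0)$ minimizes $I$.

Put $w_\ell=-u^\ell$, so that $w_0=1$. By~\eqref{eq-point}, $w_{\ell+1}$ and $w_\ell-w_{\ell+1}$ have the same sign. By induction both are positive, and
\[
w_\ell-w_{\ell+1}=\log(1+w_{\ell+1}^{p-1})\le w_{\ell+1}^{p-1}.
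\]
The mean value theorem gives $w_{\ell+1}^{2-p}-w_\ell^{2-p}\le p-2$. Therefore
\[
\Delta_\ell=w_\ell^p/p\ge\tfrac1p\big(1+(p-2)\ell\big)^{-p/(p-2)}.
\]
As $p$ can be arbitrarily large, no rate $O(\ell^{-\alpha})$ with $\alpha>1$ holds under the hypotheses of Theorem~\ref{thm-main}.
\end{example}

\appendix
\section{Tools from Convex Analysis}\label{sec-appendix}

Let $F$ be a proper, convex, lower semicontinuous function on a Euclidean space. Its conjugate $F^*(w)=\sup_s\{\langle s,w\rangle-F(s)\}$ has the same three properties~\cite[Theorem~12.2]{Rockafellar}. In particular $F$ has an affine minorant.

The \emph{Fenchel--Young inequality} states that $F(s)+F^*(w)\ge\langle s,w\rangle$. Equality is equivalent to $w\in\partial F(s)$, and also to $s\in\partial F^*(w)$~\cite[Theorem~23.5]{Rockafellar}.

\emph{Fermat's rule} states that if $s\in\dom F$ minimizes $F+H$ and $H$ is differentiable at $s$, then $-\nabla H(s)\in\partial F(s)$. To see this, compare $s$ with $s+\theta(s'-s)$, use the convexity of $F$, divide by $\theta$ and let $\theta\downarrow0$.

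The following result is used only in the comments of Section~\ref{sec-comments}. There $f=\epsilon\KL(\cdot|K)$, whose conjugate is finite everywhere, $A=(P^X_\#,P^Y_\#)$ and $g(s_1,s_2)=F_1(s_1)+F_2(s_2)$.

\begin{theorem}[{\cite[Corollary~31.2.1]{Rockafellar}}]\label{thm-FR}
Let $f,g$ be proper, convex, lower semicontinuous functions on Euclidean spaces, and let $A$ be linear. The equality
\[
\inf_r\{f(r)+g(Ar)\}=\sup_w\{-f^*(A^*w)-g^*(-w)\}
\]
holds in each of the following cases:
\begin{enumerate}
\item[(a)] some $r\in\ri\dom f$ satisfies $Ar\in\ri\dom g$, and then the supremum is attained;
\item[(b)] some $w$ satisfies $-w\in\ri\dom g^*$ and $A^*w\in\ri\dom f^*$, and then the infimum is attained.
\end{enumerate}
\end{theorem}

\end{document}
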